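# A Short Proof of the Error Bound for the Spectral Stein Gradient Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spectral Stein Gradient Estimator (SSGE) estimates the gradient of a log density from $M$ samples, using $J$ approximate eigenfunctions of a kernel. We give a short proof of its error bound (Shi, Sun & Zhu, 2018). The proof writes the error in the eigenbasis of the sample and then uses only Weyl's inequality and two variance computations. It applies when the gradient lies in the kernel's Hilbert space and the kernel is smooth, bounded and in the Stein class, with an integrable mixed derivative on the diagonal. This includes the setting of the original proof. If $\mu_J$ is the $J$th eigenvalue and $M\mu_J^2\to\infty$, in particular if $J$ is fixed, we obtain a sampling term $O_p(1/(\mu_JM))$ with the original truncation term. The eigengap and the powers of $J$ in the original bound are therefore unnecessary.

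## 1. Introduction

Learning with an implicit distribution $q$ often requires $\nabla\log q$ when only samples are available. Shi et al. (2018) introduced SSGE for this task. It expands the gradient in the eigenfunctions of a kernel, finds the coefficients by Stein's identity, and replaces the eigenfunctions by their Nyström approximations. Their main theorem bounds the resulting squared error in $L^2(q)$.

We know of two analyses of SSGE. The original one follows the construction step by step. It imports perturbation bounds for individual eigenfunctions (Izbicki et al., 2014), transfers them to the coefficients, and passes through two intermediate series. The later analysis of Zhou et al. (2020) treats SSGE within the general theory of spectral regularization, using concentration inequalities in Hilbert space and perturbation bounds for fractional powers of operators.

In this paper we show that neither kind of perturbation bound is needed. In the eigenbasis of the sample, each coordinate of the error is given by a one-line identity. The $L^2(q)$ norm is dominated by a quadratic form that is diagonal in the same basis. Summing over coordinates gives a deterministic inequality (Proposition 2), and the theorem follows by computing the variances of two sample means. The only spectral results we take as known are the spectral theorem and the max–min formula for eigenvalues.

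## 2. Background

This section fixes the setting and recalls the estimator. Let $q$ be a continuously differentiable density on $\mathcal X\subset\mathbb R^d$ whose mass lies in the interior of $\mathcal X$, and let $\mathbf x^1,\dots,\mathbf x^M$ be i.i.d. samples from it. We fix a coordinate $i$ and write $\partial=\partial/\partial x_i$ and $g=\partial\log q$. The norm of $L^2(q)$ is $\|\cdot\|_q$.

Let $k$ be a positive definite kernel with continuous second partial derivatives. Its reproducing kernel Hilbert space (RKHS) is $\mathcal H$, with inner product $\langle\cdot,\cdot\rangle$, and $k_{\mathbf x}=k(\mathbf x,\cdot)$. Throughout, $\kappa$ is a finite constant such that

$$
\sup_{\mathbf x}k(\mathbf x,\mathbf x)\le\kappa,\qquad 
\mathbb E_q\big[\partial_{x_i}\partial_{y_i}k(\mathbf x,\mathbf y)|_{\mathbf y=\mathbf x}\big]\le\kappa. \tag{1}
$$

The proof of Shi et al. works with a twice continuously differentiable kernel on a compact domain (their Appendix A), where (1) is automatic. It also holds on all of $\mathbb R^d$ for the RBF kernels that they use in practice.

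### 2.1. The Nyström Method

Let $\mu_1\ge\mu_2\ge\cdots$ and $\psi_1,\psi_2,\dots$ be the eigenvalues and $L^2(q)$-orthonormal eigenfunctions of

$$
\int k(\mathbf x,\mathbf y)\psi(\mathbf y)q(\mathbf y)\,d\mathbf y=\mu\psi(\mathbf x). \tag{2}
$$

Let $\lambda_1\ge\dots\ge\lambda_M$ and $\mathbf u_1,\dots,\mathbf u_M$ be the eigenvalues and orthonormal eigenvectors of the Gram matrix $\mathbf K=(k(\mathbf x^m,\mathbf x^n))_{m,n}$. For $j\le\operatorname{rank}\mathbf K$, the Nyström approximations are

$$
\hat\mu_j=\frac{\lambda_j}{M},\qquad \hat\psi_j=\frac{\sqrt M}{\lambda_j}\sum_{m=1}^M u_{jm}k_{\mathbf x^m}. \tag{3}
$$

For larger $j$ we set $\hat\mu_j=0$.

### 2.2. Stein's Identity and SSGE

A function $h$ is in the *Stein class* of $q$ if $\int\nabla(hq)\,d\mathbf x=\mathbf 0$. For $h=k(\cdot,\mathbf y)$, the product rule turns this into Stein's identity

$$
\mathbb E_{\mathbf x\sim q}\big[g(\mathbf x)k(\mathbf x,\mathbf y)+\partial_{x_i}k(\mathbf x,\mathbf y)\big]=0. \tag{4}
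$$

The SSGE with $J$ terms is defined, whenever $\hat\mu_J>0$, by

$$
\hat g=\sum_{j=1}^J\hat\beta_j\hat\psi_j,\qquad \hat\beta_j=-\frac1M\sum_{m=1}^M\partial\hat\psi_j(\mathbf x^m). \tag{5}
$$

## 3. Method

We first bound the error for an arbitrary sample, and then state what this gives for a random one.

### 3.1. A Deterministic Error Inequality

Write $k_{\mathbf x}\otimes k_{\mathbf x}$ for the operator $f\mapsto f(\mathbf x)k_{\mathbf x}$ on $\mathcal H$, and define

$$
L=\mathbb E_q[k_{\mathbf x}\otimes k_{\mathbf x}],\qquad 
\hat L=\frac1M\sum_{m=1}^Mk_{\mathbf x^m}\otimes k_{\mathbf x^m},\qquad 
\varepsilon=\|\hat L-L\|_{\mathrm{HS}}. \tag{6}
$$

Here $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert–Schmidt norm, which dominates the operator norm. By the reproducing property, $\langle f,Lf\rangle=\|f\|_q^2$. The following facts are standard, and Appendix A verifies them.

**Proposition 1.**

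*(a) For each interior point $\mathbf x$ there is $\partial k_{\mathbf x}\in\mathcal H$ with $\langle f,\partial k_{\mathbf x}\rangle=\partial f(\mathbf x)$ for all $f\in\mathcal H$. Moreover, $\mathbb E_q\|\partial k_{\mathbf x}\|_{\mathcal H}^2\le\kappa$.*

*(b) $\mathcal H$ has an orthonormal basis $\{e_j\}$ with $\hat Le_j=\hat\mu_je_j$, in which $e_j=\sqrt{\hat\mu_j}\,\hat\psi_j$ whenever $\hat\mu_j>0$.*

*(c) (Weyl's inequality) $|\hat\mu_j-\mu_j|\le\varepsilon$ for every $j$.*

For $f\in\mathcal H$, define the *Stein residual*

$$
r_f=\frac1M\sum_{m=1}^M\big(f(\mathbf x^m)k_{\mathbf x^m}+\partial k_{\mathbf x^m}\big)
=\hat Lf+\frac1M\sum_{m=1}^M\partial k_{\mathbf x^m}. \tag{7}
$$

This is the sample version of the left side of (4), with $f$ in place of $g$.

**Proposition 2.** *For every sample, every $J$ with $\hat\mu_J>0$, and every $f\in\mathcal H$,*

$$
\|\hat g-f\|_q^2\le(\hat\mu_J+\varepsilon)\left(\frac{\|r_f\|_{\mathcal H}^2}{\hat\mu_J^2}+\|f\|_{\mathcal H}^2\right). \tag{8}
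$$

*Proof.* In the basis $\{e_j\}$, definition (5) says that $\hat\mu_j\langle\hat g,e_j\rangle=-\frac1M\sum_m\partial e_j(\mathbf x^m)$ for $j\le J$, and that $\langle \hat g,e_j\rangle=0$ for $j>J$. Also, (7) gives $\langle r_f,e_j\rangle=\hat\mu_j\langle f,e_j\rangle+\frac1M\sum_m\partial e_j(\mathbf x^m)$. Hence $h=f-\hat g$ has coordinates

$$
\langle h,e_j\rangle=
\begin{cases}
\langle r_f,e_j\rangle/\hat\mu_j,& j\le J,\\
\langle f,e_j\rangle,& j>J.
\end{cases} \tag{9}
$$

Since $\|h\|_q^2=\langle h,Lh\rangle\le\langle h,\hat Lh\rangle+\varepsilon\|h\|_{\mathcal H}^2$, we get

$$
\|h\|_q^2\le\sum_{j\le J}\frac{\hat\mu_j+\varepsilon}{\hat\mu_j^2}\langle r_f,e_j\rangle^2+\sum_{j>J}(\hat\mu_j+\varepsilon)\langle f,e_j\rangle^2. \tag{10}
$$

In both sums, replacing $\hat\mu_j$ by $\hat\mu_J$ can only increase the weight. Bessel's inequality then gives (8). □

### 3.2. Theoretical Results

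We keep the first two assumptions of Shi et al. and weaken the third, which in their paper also requires $\mu_1,\dots,\mu_J$ to be distinct.

**Assumption 1.** For each $\mathbf y$, the function $k(\cdot,\mathbf y)$ belongs to the Stein class of $q$.

**Assumption 2.** $\|g\|_q^2\le C<\infty$.

**Assumption 3.** $\mu_J>0$.

The error bound contains $\|g\|_{\mathcal H}$, so it has content only when $g$ agrees $q$-almost everywhere with an element of $\mathcal H$. In that case we identify $g$ with the element of least norm and write $g\in\mathcal H$.

**Theorem 1** (Finite-Sample Bound, proof in Appendix B)**.** *Suppose that (1) and Assumptions 1–3 hold and that $g\in\mathcal H$. Let $M\ge1$ and $\eta\in(0,1)$. With probability at least $1-\eta-4\kappa^2/(\mu_J^2M)$, the estimator $\hat g$ is defined and*

$$
\|\hat g-g\|_q^2\le\frac{8\kappa(1+C)}{\eta\,\mu_JM}+2\mu_J\|g\|_{\mathcal H}^2. \tag{11}
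$$

The theorem of Shi et al. is an immediate consequence.

**Theorem 2** (Error Bound of SSGE, proof in Appendix B)**.** *Under the same hypotheses, let $M\to\infty$ with $J$ fixed, or more generally with $J=J_M$ and $M\mu_J^2\to\infty$. Then $\|\hat g-g\|_q^2$ is at most*

$$
J^2\left(O_p\Big(\frac1M\Big)+O_p\Big(\frac{C}{\mu_J\Delta_J^2M}\Big)\right)+J\,O_p\Big(\frac1{\mu_J\Delta_J^2M}\Big)+\|g\|_{\mathcal H}^2\,O(\mu_J), \tag{12}
$$

*where $\Delta_J=\min_{j\le J}(\mu_j-\mu_{j+1})$ and $1/0=\infty$. The implied constants depend only on $\kappa$ and the confidence level.*

This is Theorem 5 in the appendix of Shi et al. Their main-text version (their Theorem 2) has an extra factor $C$ in the third term, which makes no difference for a fixed $C>0$.

Shi et al. do not specify how $J$ may grow, but our condition covers every sequence along which the rates in (12) stay bounded. Along such a sequence $\mu_J\Delta_J^2M\ge c>0$, and since $\Delta_J\le\mu_J$, this forces $M\mu_J^2\ge c^{2/3}M^{1/3}$. Their own proof uses the same lower bound on $\mu_J\Delta_J^2M$ in the last line of their eq. (47).

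Theorem 1 also clarifies the tradeoff in choosing $J$: the bound depends on $J$ only through $\mu_J$, so close or repeated eigenvalues do no harm.

### 3.3. The Estimation Error

On the way to (12), Shi et al. bound the distance from $\hat g$ to the truncated series $g_J=\sum_{j\le J}\beta_j\psi_j$, where $\beta_j=\mathbb E_q[g\psi_j]$ (their Theorem 3). Our proof has no use for this quantity. It remains meaningful when $g\notin\mathcal H$, however, so we record that (10) controls it too.

**Proposition 3** (proof in Appendix C)**.** *Suppose that (1) and Assumptions 1–2 hold, and fix $J$ with $\delta_J=\mu_J-\mu_{J+1}>0$. Then, as $M\to\infty$,*

$$
\|\hat g-g_J\|_q^2=O_p\Big(\frac{1+C}{\mu_JM}+\frac{C}{\delta_J^2M}\Big),
$$

*with constants depending only on $\kappa$ and the confidence level.*

Because $\Delta_J\le\delta_J\le\mu_J\le\kappa$, this implies their estimate.

## 4. Related Work

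**Spectral Series.** The bound (12) is due to Shi et al. (2018). It is modeled on a bound for density ratios by Izbicki et al. (2014). Shi et al. compare each $\hat\psi_j$ with $\psi_j$, which introduces the eigengap, and then sum over $j$, which introduces the powers of $J$. Our proofs of Theorems 1 and 2 make no such comparison.

**Spectral Regularization.** The closest work is Zhou et al. (2020). They recognized SSGE as spectral cut-off applied to $\hat L$, and we take this viewpoint from them. Following Bauer et al. (2007), they obtained rates free of eigengaps for a prescribed cut-off level, so the observation that (12) can be improved is theirs. Recent work still relies on their analysis (Yuan et al., 2026).

Their proof first bounds the error in $\mathcal H$, using exponential concentration and a comparison of the powers $L^s$ and $\hat L^s$. It reaches $L^2(q)$ by repeating the argument with a factor $L^{1/2}$, which need not commute with $\hat L$. To deduce (12), one must also relate the prescribed level to the random level $\hat\mu_J$. Our simplification is to use $L\preceq\hat L+\varepsilon I$ at the outset. Everything is then diagonal in one basis, so no operator powers or separate bound in $\mathcal H$ are needed, and the random level causes no difficulty. Their theory gives more in other directions: general filters, faster rates for smoother gradients, and logarithmic dependence on the confidence level.

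**Sources of the Ingredients.** The relations among $\mathbf K$, $\hat L$ and $L$, and the control of eigenvalues through $\varepsilon$, can be found in Rosasco et al. (2010). Proposition 1(a) is the derivative reproducing property (Steinwart & Christmann, 2008, Section 4.3). The residual $r_g$ is one coordinate of the witness function of the kernel Stein discrepancy (Chwialkowski et al., 2016; Liu et al., 2016). Identity (9) is the analogue of the bias–variance split for principal component regression (e.g., Dhillon et al., 2013). Comparing population and sample quadratic forms is a familiar device in random-design regression (e.g., Hsu et al., 2014). Appendix C uses the Hilbert–Schmidt form of the argument of Davis & Kahan (1970).

## 5. Conclusion

The error bound of SSGE follows from one fact about the estimator: it solves the sample Stein identity exactly in the top $J$ eigendirections of the sample and vanishes in the others. The bound does not depend on whether those directions are close to their population counterparts.

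## A. Proof of Proposition 1

(a) Let $\mathbf v$ be the $i$th coordinate vector and put $d_t=(k_{\mathbf x+t\mathbf v}-k_{\mathbf x})/t$. The inner product $\langle d_s,d_t\rangle$ is a mixed difference quotient of $k$, so it tends to $\partial_{x_i}\partial_{y_i}k(\mathbf x,\mathbf y)|_{\mathbf y=\mathbf x}$ as $s,t\to0$. Thus $d_t$ is Cauchy in $\mathcal H$, and its limit $\partial k_{\mathbf x}$ has this number as its squared norm. Finally, $\langle f,\partial k_{\mathbf x}\rangle=\lim_{t\to0}\langle f,d_t\rangle=\partial f(\mathbf x)$.

(b) For $j,l\le\operatorname{rank}\mathbf K$, eq. (3) gives $\hat\psi_j(\mathbf x^m)=\sqrt M u_{jm}$, and so $\hat L\hat\psi_j=\hat\mu_j\hat\psi_j$. It also gives

$$
\langle\hat\psi_j,\hat\psi_l\rangle=\frac{M}{\lambda_j\lambda_l}\mathbf u_j^\top\mathbf K\mathbf u_l=\frac{\mathbb 1[j=l]}{\hat\mu_j}.
$$

The span of the $k_{\mathbf x^m}$ has dimension $\operatorname{rank}\mathbf K$, so the functions $\sqrt{\hat\mu_j}\,\hat\psi_j$ form an orthonormal basis of it. Append any orthonormal basis of the orthogonal complement, on which $\hat L$ vanishes. This basis is countable because $k$ is continuous and hence $\mathcal H$ is separable.

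(c) Let $S:\mathcal H\to L^2(q)$ be the natural map, whose adjoint is $S^*h=\mathbb E_q[h(\mathbf x)k_{\mathbf x}]$. Then $L=S^*S$, while $SS^*$ is the integral operator in (2). These operators have the same nonzero eigenvalues, with multiplicity.

By the Courant–Fischer formula, the $j$th largest eigenvalue of a compact positive operator $A$ is

$$
\max_{\dim V=j}\ \min_{f\in V,\ \|f\|_{\mathcal H}=1}\langle f,Af\rangle .
$$

Replacing $L$ by $\hat L$ changes each of these inner products by at most $\varepsilon$. □

## B. Error Bound of SSGE

**Lemma 1.** *If $Z_1,\dots,Z_M$ are i.i.d. square-integrable vectors in a separable Hilbert space, then*

$$
\mathbb E\Big\|\frac1M\sum_{m=1}^MZ_m-\mathbb EZ_1\Big\|^2\le\frac{\mathbb E\|Z_1\|^2}{M}.
$$

*Proof.* Expand the square. The cross terms vanish by independence, leaving $(\mathbb E\|Z_1\|^2-\|\mathbb EZ_1\|^2)/M$. □

**Proof of Theorem 1.** The residual $r_g$ is the sample mean of $\xi_{\mathbf x}=g(\mathbf x)k_{\mathbf x}+\partial k_{\mathbf x}$. By (1) and Assumption 2, $\mathbb E\|\xi_{\mathbf x}\|_{\mathcal H}^2\le2\kappa(1+C)$. By (4), $\langle\mathbb E\xi_{\mathbf x},k_{\mathbf y}\rangle=0$ for every $\mathbf y$, so $\mathbb E\xi_{\mathbf x}=0$. Also, $\|k_{\mathbf x}\otimes k_{\mathbf x}\|_{\mathrm{HS}}=k(\mathbf x,\mathbf x)\le\kappa$. Lemma 1 therefore gives

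$$
\mathbb E\|r_g\|_{\mathcal H}^2\le\frac{2\kappa(1+C)}M,\qquad \mathbb E\varepsilon^2\le\frac{\kappa^2}M. \tag{13}
$$

By Markov's inequality, with probability at least $1-\eta-4\kappa^2/(\mu_J^2M)$ we have both

$$
\|r_g\|_{\mathcal H}^2\le\frac{2\kappa(1+C)}{\eta M}\qquad\text{and}\qquad\varepsilon\le\frac{\mu_J}2 .
$$

When $\varepsilon\le\mu_J/2$, Weyl's inequality gives $\mu_J/2\le\hat\mu_J\le3\mu_J/2$. Hence $\hat g$ is defined, and

$$
\frac{\hat\mu_J+\varepsilon}{\hat\mu_J^2}\le\frac{2}{\hat\mu_J}\le\frac4{\mu_J},\qquad\hat\mu_J+\varepsilon\le2\mu_J. \tag{14}
$$

Substituting these bounds into (8) with $f=g$ yields (11). □

**Proof of Theorem 2.** Since $M\mu_J^2\to\infty$, the failure probability in Theorem 1 is at most $2\eta$ for all large $M$. Since $\Delta_J\le\mu_1\le\kappa$,

$$
\frac{1+C}{\mu_JM}\le\kappa^2\left(\frac{J^2C}{\mu_J\Delta_J^2M}+\frac{J}{\mu_J\Delta_J^2M}\right).
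$$

Thus (11) implies (12). □

## C. Proof of Proposition 3

This appendix is not used in the proofs of Theorems 1 and 2.

With $S$ as in Appendix A, identify $\psi_l$ with $S^*\psi_l/\mu_l\in\mathcal H$ whenever $\mu_l>0$. The functions $\phi_l=\sqrt{\mu_l}\,\psi_l$ are then orthonormal eigenvectors of $L$. Take $f=g_J$. It lies in the span of $\{\phi_l\}_{l\le J}$, and $\|f\|_{\mathcal H}^2\le C/\mu_J$.

The proof that $\mathbb E\xi_{\mathbf x}=0$ in Appendix B did not use $g\in\mathcal H$. Hence

$$
b:=\mathbb E r_f=S^*(g_J-g)=-\sum_{l>J,\ \mu_l>0}\beta_l\sqrt{\mu_l}\,\phi_l,\qquad \|b\|_{\mathcal H}^2\le\mu_JC .
$$

Since $\|f\|_q^2\le C$, Lemma 1 gives $\mathbb E\|r_f-b\|_{\mathcal H}^2\le2\kappa(1+C)/M$.

By (13), the event $\varepsilon\le\delta_J/2$ has probability tending to one. On this event (14) holds. Weyl's inequality also gives $|\hat\mu_j-\mu_l|\ge\delta_J/2$ whenever exactly one of $j,l$ is at most $J$. Now

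$$
(\hat\mu_j-\mu_l)\langle e_j,\phi_l\rangle=\langle e_j,(\hat L-L)\phi_l\rangle,
$$

so the sum of $\langle e_j,\phi_l\rangle^2$ over these pairs is at most $\theta=4\varepsilon^2/\delta_J^2$. By the Cauchy–Schwarz inequality,

$$
\sum_{j\le J}\langle b,e_j\rangle^2\le\theta\mu_JC,\qquad\sum_{j>J}\langle f,e_j\rangle^2\le\frac{\theta C}{\mu_J}.
$$

Combining these with (10) and (14), we obtain

$$
\|\hat g-g_J\|_q^2\le\frac4{\mu_J}\sum_{j\le J}\langle r_f,e_j\rangle^2+2\mu_J\sum_{j>J}\langle f,e_j\rangle^2\le\frac8{\mu_J}\|r_f-b\|_{\mathcal H}^2+10\,\theta C .
$$

The right side has expectation at most $16\kappa(1+C)/(\mu_JM)+40\kappa^2C/(\delta_J^2M)$, and Markov's inequality completes the proof. □
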